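# Deflated Dynamics Planning: The Boundary Between Polynomial and Exponential Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a simulator can solve a discounted Markov decision process at a cost independent of the number of states, but this cost is exponential in the horizon $H=1/(1-\gamma)$. We show that it becomes polynomial when the dynamics can be deflated, that is, when under each policy a rank-$s$ correction leaves an effective horizon of at most $H_s$. For fixed $s$, $H_s$ and number of actions, our planner solves the Control problem to accuracy $\varepsilon$ with $\mathrm{poly}(H/\varepsilon)$ simulator calls on any measurable state space. It is given no eigenvectors, features, transition densities or policy class. For each fixed $s\ge3$, the degree of the polynomial is optimal up to a factor depending only on $s$. We also prove a dichotomy. If a family of transition kernels can be deflated, planning is polynomial in $H$ on some neighborhood of the family. If it cannot, planning is exponential in $H$ on every neighborhood.

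## 1 Introduction

When the state space of a Markov decision process (MDP) is too large to sweep, a planner can still call a simulator and look ahead from the current state. Sparse sampling (Kearns et al., 2002) does this by unrolling Value Iteration (VI) into a tree. Its cost does not depend on the number of states. However, VI needs about $H=1/(1-\gamma)$ iterations, so the tree has size exponential in $H$, and in the worst case no planner avoids this. The usual remedy is to supply a function class that represents the value function or the dynamics.

Lee et al. (2025) pointed to a different kind of structure. Their Deflated Dynamics Value Iteration (DDVI) subtracts a rank-$s$ matrix from the transition matrix $\mathcal P^\pi$ and evaluates the policy $\pi$ at the rate $\gamma|\lambda_{s+1}|$ in place of $\gamma$. They left open both rank-$s$ deflation for Control and the treatment of large or continuous state spaces. We ask whether deflation alone, with no function class, removes the exponential cost of planning.

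The obstacle is that a deflation matrix is built from eigenvectors, which are as large as the state space. For a fixed diagonalizable $\mathcal P^\pi$ there is a classical way around this (Richardson, 1911). The step
$$V\leftarrow V+\alpha(T^\pi V-V)$$
multiplies the $i$-th eigencomponent of the error by $1-\alpha(1-\gamma\lambda_i)$. The choice $\alpha=1/(1-\gamma\lambda_j)$ removes the $j$-th component and inflates the others by at most $2H$. Hence $s$ such steps, followed by a short run of VI, have the effect of deflation. They are specified by only $s$ numbers, which a planner can afford to guess.

In Control there is no fixed spectrum to cancel, because every long step may change the greedy policy together with its eigenvalues and eigenvectors. We show that a short, guessable computation of $V^\star$ exists nonetheless. Our argument rests on two ideas.

The first is to count *traps*, sets in which some policy can hold the state for a while, instead of eigenvalues. Disjoint traps of different policies are traps of a single policy, so a deflatable MDP has few of them. A well-chosen over-relaxation step takes the error below a power of two on an entire trap, and this can happen only $s$ times for each power of two.

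The second is to *reuse* the increments produced by long steps. At most $s-1$ of them need to be stored at once. Together with the constant function, they take the place of the $s$ eigenvectors of DDVI. This shortens the computation to $O(\log(H/\varepsilon))$ steps, so that its lookahead tree has polynomial size.

Section 2 fixes the setting, and Sections 3 and 4 develop the two ideas. Section 5 presents the planner and the main upper bound. Section 6 gives the lower bound and the dichotomy. Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background

We write $\|\cdot\|$ for the supremum norm, the induced operator norm, and the dual norm on signed measures. Inequalities between functions are pointwise, and $f_+=\max\{f,0\}$. All sets, functions and policies are measurable.

**Markov Decision Process.** The state space $\mathcal X$ is an arbitrary measurable space. There are finitely many actions, $A\ge2$ in number. Rewards lie in $[0,1]$ and have means $r_a(x)$. The transition kernels are $\mathcal P_a$, and $\gamma\in(0,1)$. Put $Q_a=\gamma\mathcal P_a$, $Q^\pi=\gamma\mathcal P^\pi$, and
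$$T^\pi V=r^\pi+Q^\pi V,\qquad TV=\max_a\{r_a+Q_aV\},\qquad \bar TV=\max\{V,TV\}.$$
The operators $T$ and $\bar T$ are monotone, convex and nonexpansive, and both fix $V^\star\in[0,H]$. We use the standard bound
$$V^\star-V\le H\,\|(TV-V)_+\|.\tag{1}$$
Throughout, $\varepsilon\in(0,1]$ and $L=\lceil\log_2(2H/\varepsilon)\rceil$.

**Killed chain.** We view $Q_a$ as a Markov kernel that moves to an absorbing cemetery state outside $\mathcal X$ with probability $1-\gamma$.

**Planning with a simulator.** A query $(x,a)$ returns an independent reward and next state. The planner may query the initial state $x_0$ and any state returned earlier. It must estimate $V^\star(x_0)$ to within $\varepsilon$. Our planner also returns a policy that is $\varepsilon$-optimal from $x_0$. As in sparse sampling, this policy is a randomized procedure that calls the simulator to choose each action.

## 3 Deflation without Eigenvectors

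We first measure what rank-$s$ deflation can achieve for individual policies. We then translate this measure into a condition on sets and use it for Control.

### 3.1 Deflated Horizon

Define the *deflated horizon*
$$H_s=\sup_\pi\ \inf_{\operatorname{rank}F\le s}\ \big\|(I-\gamma\mathcal P^\pi)^{-1}-F\big\|,$$
where $\pi$ ranges over deterministic stationary policies and $F$ over bounded, possibly complex, operators. Thus $H_0=H$. The next fact relates $H_s$ to the deflated dynamics of DDVI.

**Fact 1.** *Suppose each $\pi$ has an operator $E^\pi$ of rank at most $s$ with $\|(\gamma(\mathcal P^\pi-E^\pi))^k\|\le C\beta^k$ for all $k\ge0$, where $\beta<1$. Then $H_s\le C/(1-\beta)$. If, in addition, the range of each $E^\pi$ lies in a $\mathcal P^\pi$-invariant subspace of dimension at most $s$, then*
$$H_s\le\frac{2+\ln C}{1-\beta}.$$

The Hotelling, Wielandt and Schur deflations used in DDVI all have the invariance property. For them $\beta$ can be any number slightly above $\max_\pi\gamma|\lambda_{s+1}(\mathcal P^\pi)|$.

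As an example, suppose that at each step, with probability at least $1/h$, the next state is drawn from one of $s$ unknown distributions. The choice among them may depend on the state and action, and the remaining motion is arbitrary, possibly deterministic. Then $H_s\le h$ for every $\gamma$. Such a kernel need not have finite rank, a density or a bounded mixing time.

### 3.2 Traps

Let $s,\tau\ge1$ be integers. A set $S\subseteq\mathcal X$ is a *$\tau$-trap* if some policy, possibly time-dependent, from some initial state keeps the killed chain in $S$ at times $0,\dots,\tau$ with probability greater than $1/2$. Equivalently, $\|Q_S^\tau\mathbf 1_S\|>1/2$, where $Q_Sf=\mathbf 1_S\max_aQ_af$. Supersets of traps are traps. If $S$ is not a $\tau$-trap, then
$$Q_S^{j\tau}\mathbf 1_S\le2^{-j}\qquad(j\ge0).\tag{2}$$

We call the MDP *$(s,\tau)$-deflatable* if it has no $s+1$ pairwise disjoint $\tau$-traps. The name is justified by the following equivalence.

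**Proposition 3.1.** *(a) If $\tau\ge4H_s$, the MDP is $(s,\tau)$-deflatable. (b) If the MDP is $(s,\tau)$-deflatable, then $H_s\le(2s)^{O(s)}\tau$.*

### 3.3 Over-Relaxed Value Iteration

Starting from $V^0=0$, consider
$$u^k=(TV^k-V^k)_+,\qquad V^{k+1}=V^k+u^k+(\omega_ku^k-b_k)_+,\tag{3}$$
with scalars $\omega_k,b_k\ge0$. When $\omega_k=0$, this is the VI step $V^{k+1}=\bar TV^k$.

**Theorem 3.2.** *For every $(s,\tau)$-deflatable MDP there is a schedule $(\omega_k,b_k)$ under which (3) reaches $V^\star-\varepsilon\le V^k\le V^\star$ within $O(s\tau L^2)$ iterations. Only $O(sL)$ of the pairs are nonzero, and their entries are dyadic numbers with $O(L)$ binary digits.*

The guarantee is global and non-asymptotic, and it does not require a unique optimal policy. The schedule depends on the MDP, and the theorem asserts only that it exists. The planner will search for it.

## 4 Reusing Deflation Directions

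The cost of lookahead is exponential in the number of iterations, so the factor $L^2$ in Theorem 3.2 gives only a quasi-polynomial planner. To remove one factor of $L$, we give the iteration some memory.

A *Bellman program* has $d$ registers, each holding a function on $\mathcal X$ and initially zero. An instruction overwrites one register with one of
$$\mathbf 1,\qquad Tf,\qquad f+g,\qquad f-g,\qquad \max\{f,g\},\qquad f/2,$$
where $f$ and $g$ are contents of registers. There is no branching, and the output is the first register. Multiplication by a dyadic number with $b$ digits takes $O(b)$ instructions. Theorem 3.2 therefore gives a program with $O(1)$ registers and length $O(s\tau L^2)$.

**Theorem 4.1.** *For every $(s,\tau)$-deflatable MDP, some Bellman program with $O(s)$ registers and length at most $2^{O(s^4)}\tau L$ outputs a function $V$ with $V^\star-\varepsilon\le V\le V^\star$.*

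**Discussion.** In Theorem 3.2, each long step may have to wait $\tau L$ iterations until the residual reveals a trap. The program of Theorem 4.1 stores the increment of such a step and uses it to locate traps later. This resembles the AutoPI variant of DDVI, which extracts eigenvectors from its own iterates. Reuse fails only when the stored increments cannot tell two traps apart, and the next increment then separates them. Too many such separations would produce $s+1$ disjoint traps.

## 5 Deflated Dynamics Planning

The output of a Bellman program can be evaluated at one state by recursive sampling. Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008; Beck et al., 2023) makes the cost singly exponential in the length of the program.

**Lemma 5.1.** *Let $f$ be the output of a program of length $N$, and let $\xi\in(0,1]$. At any state $x$, the vector $\big(r_a(x)+Q_af(x)\big)_a$ can be estimated with root-mean-square Euclidean error at most $\xi$ using at most $(18A)^{4(N+1)}\xi^{-4}$ queries.*

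Let $\pi_f$ be the stationary randomized policy that computes this estimate afresh at each state, with $\xi=\varepsilon/(16H)$, and plays a maximizing action.

**Algorithm 1: Deflated Dynamics Planning.** The input is $s,\tau,\gamma,\varepsilon,\delta,x_0$.

1. Take $N$ and $d$ from Theorem 3.2 or Theorem 4.1, applied with accuracy $\xi$.
2. For every program of length at most $N$ on $d$ registers, with output $f$, estimate $V^{\pi_f}(x_0)$ to within $\varepsilon/4$ by rollouts. Use enough rollouts for all estimates to be accurate with probability $1-\delta$.
3. Return the largest estimate and the corresponding policy.

**Theorem 5.2.** *Let the MDP be $(s,\tau)$-deflatable, which holds if $\tau\ge4H_s$. With probability at least $1-\delta$, Algorithm 1 returns $V^\star(x_0)$ to within $\varepsilon$ and a policy that is $\varepsilon$-optimal from $x_0$. With the better of the two choices in step 1, it uses at most*
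$$(2H/\varepsilon)^{\kappa\,\tau\log A}\,\log(2/\delta)\quad\text{queries, where}\quad\kappa=\min\big\{2^{O(s^4)},\ O(sL)\big\}.$$
*The same bound covers each action of the returned policy.*

For fixed $s$, $\tau$ and $A$, this is polynomial in both $H$ and $1/\varepsilon$. For general parameters it is $A^{\tilde O(s\tau)}$, where $\tilde O$ hides powers of $L$. Sparse sampling has $H$ in the exponent in place of $s\tau$.

## 6 Lower Bounds

In this section a planner must estimate $V^\star(x_0)$ to within $1$ with probability at least $2/3$. We count its worst-case number of queries.

**The degree.** Each of $s$, $H_s$ and $\log A$ must appear in the exponent.

**Theorem 6.1.** *Let $s\ge3$ and $h\ge2$ be integers, and let $H\ge8sh$. Every planner for finite MDPs with $A$ actions and $H_s\le h$ needs at least*
$$\tfrac13\,\big(H/(sh)\big)^{\Omega(sh\log A)}\quad\text{queries.}$$

For fixed $s\ge3$, the optimal degree in $H$ is therefore $\Theta(h\log A)$. For all parameters in Theorem 6.1, the logarithm of the query complexity is $sh\log A$ up to powers of $\log H$.

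**The dichotomy.** Let $\mathcal K$ be any family of transition kernels with $A$ actions, each on its own state space. Call $\mathcal K$ *deflatable* if, for some $s$, the quantity $H_s$ is bounded over all kernels in $\mathcal K$ and all $\gamma<1$.

For $\eta\in(0,1]$, the *neighborhood* $\mathcal K_\eta$ consists of the MDPs with at most $2A$ actions and arbitrary rewards in $[0,1]$ that have the following property. For some $\mathcal P\in\mathcal K$ on the same space, every transition law at every state $x$ is within total variation distance $\eta$ of one of the laws $\mathcal P_a(\cdot\mid x)$. The doubled action set lets an action split into two nearly identical ones.

**Theorem 6.2.** *(a) If $\mathcal K$ is deflatable, there are $\eta,c>0$ such that $(2H/\varepsilon)^c$ queries suffice for accuracy $\varepsilon$ on $\mathcal K_\eta$, for all $H$ and $\varepsilon$.*

*(b) If $\mathcal K$ is not deflatable, then for every $\eta$ and every $H>64$, every planner for $\mathcal K_\eta$ needs at least $\frac13\,2^{\lfloor\eta H/8\rfloor}$ queries.*

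Consequently, any assumption on the dynamics that gives subexponential planning for all rewards, and that tolerates small perturbations of this kind, implies deflatability.

## 7 Conclusion

Low-rank deflation was introduced as a way to speed up policy evaluation. We showed that it also determines when planning without function approximation is robustly polynomial in the horizon.

The result concerns complexity, and the enumeration in Algorithm 1 is not meant to be practical. We do not know whether the degree can be made $O(s\tau\log A)$, which would match Theorem 6.1 uniformly in $s$. It is also open whether deflatability of an optimal policy alone is enough.

## Appendix A. Prior Works

**Deflation and extrapolation in dynamic programming.** Rank-one corrections of VI were studied by Bertsekas (1995). For Control, the guarantees of Lee et al. (2025) and Lee (2026) concern rank-one deflation, which leaves the greedy policies of VI unchanged. Shlakhter et al. (2010) extrapolate along the Bellman residual, and Bertsekas and Castañon (1989) group states by their residuals. Our constructions use both of these ideas.

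**Planning in large state spaces.** Grill et al. (2016) refine sparse sampling with instance-dependent bounds. Beck et al. (2023) obtain a cost polynomial in $1/\varepsilon$, with a degree that grows without bound as $\gamma\to1$. Lemma 5.1 adapts their multilevel method to computations that do not contract; see also Syed and Wang (2023). Other approaches give the algorithm transition densities (Rust, 1997), features (Weisz et al., 2021; Yin et al., 2022), or a model class (Agarwal et al., 2020).

**Low rank without realizability.** The closest work is that of Dann et al. (2021). For episodic MDPs of rank $d$, they compete with a given finite policy class $\Pi$ using $\tilde O(H^{4d}A^{3d}\log|\Pi|/\varepsilon^2)$ episodes, by extrapolating each policy's reward sequence. They do not need a simulator. We use one, but we compete with all policies and allow kernels of infinite rank. Theorem 6.1 builds on their combination lock with hidden labels, and Theorem 6.2(b) embeds the tree of Kearns et al. (2002).

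**Sets and spectra.** Proposition 3.1 is a quantitative, controlled analogue of the classical link between Doeblin's condition and quasi-compactness (Yosida and Kakutani, 1941). For reversible chains, disjoint sets and eigenvalues are related by higher-order Cheeger inequalities (Lee et al., 2014).

## Appendix B. Proofs of the Theoretical Results

Unless stated otherwise, "trap" means $\tau$-trap.

### B.1 Proofs of Fact 1 and Proposition 3.1

Write $G=(I-Q^\pi)^{-1}$.

**Fact 1.** Let $R=\gamma(\mathcal P^\pi-E^\pi)$. The difference $G-(I-R)^{-1}=\gamma GE^\pi(I-R)^{-1}$ has rank at most $s$, which gives the first bound. Under invariance, every $(Q^\pi)^k-R^k$ has its range in the invariant subspace. So, up to an operator of rank at most $s$, $G$ equals $\sum_{k<t}(Q^\pi)^k+\sum_{k\ge t}R^k$. This has norm at most $t+C\beta^t/(1-\beta)$. Take $t=\lceil\ln C/(1-\beta)\rceil$. ∎

**Proposition 3.1(a).** Suppose $S_0,\dots,S_s$ are disjoint traps. The maximal expected sojourn time in $S_i$ solves the discounted Bellman equation $v=\mathbf 1_{S_i}+Q_{S_i}v$. It is attained by a deterministic stationary policy and exceeds $(\tau+1)/2$ at some $x_i$. Since the sets are disjoint, one policy $\pi$ agrees with each of these policies on its own set.

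Let $m_i$ be the occupation measure of the killed chain from $x_i$ under $\pi$, up to its exit from $S_i$. Then $\|m_i\|>(\tau+1)/2$. Moreover, $m_i(I-Q^\pi)$ is $\delta_{x_i}$ minus the exit distribution, so it has norm at most $2$.

Given $F$ of rank at most $s$, choose $c_0,\dots,c_s$ with $\sum|c_i|=1$ such that $\mu=\sum_ic_im_i(I-Q^\pi)$ annihilates the range of $F$. The $m_i$ live on disjoint sets, so
$$\tfrac{\tau+1}2<\Big\|\sum_ic_im_i\Big\|=\|\mu(G-F)\|\le2\|G-F\|.$$
Hence $4H_s\ge\tau+1$, a contradiction. ∎

**Proposition 3.1(b).** Fix $\pi$ and write $Q=Q^\pi$. Call $\|m-mQ\|$ the *leak* of a signed measure $m$. Taking the positive part at most doubles the leak. Indeed, $m_+Q-m_+\ge-|m-mQ|$, and the left side has nonpositive total mass.

If a probability measure on $S$ has leak at most $1/(3\tau)$, the chain started from it stays in $S$ for $\tau$ steps with probability at least $2/3$. So $S$ is a trap. Let $k(\lambda)$ be the largest number of mutually singular probability measures with leak at most $\lambda$. Then $k(1/(3\tau))\le s$.

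Put $\zeta=1/(8s+4)$ and $\Theta=(4s+18)/\zeta$. By pigeonhole, some $\lambda\ge\Theta^{-s-1}/(3\tau)$ has $k(\lambda)=k(\Theta\lambda)=k\le s$. Take probability measures $m_1,\dots,m_k$ with leak at most $\lambda$, carried by disjoint sets $S_1,\dots,S_k$.

Let $m$ be any subprobability measure with leak at most $\lambda$. Decompose it as
$$m=m'_0+\sum_{i=1}^km'_i,\qquad m'_0=\Big(m-2\sum_im_i\Big)_+,\qquad m'_i=2m_i-(2m_i-m)_+.$$

- The measures $(2m_i-m)_+$ have mass at least $1$ and leak at most $6\lambda$. They are singular to each other and to $m'_0$, whose leak is at most $(4s+2)\lambda$. Since $k(\Theta\lambda)=k$, we get $\|m'_0\|<\zeta$.
- The positive and negative parts of $m'_i-\|m'_i\|m_i$ live on $S_i$, have equal masses, and have leak at most $18\lambda$. Comparing with the $m_j$ for $j\ne i$ shows in the same way that these masses are below $\zeta$.

Thus $m$ is within $(2s+1)\zeta=1/4$ of the span of the $m_i$. It follows that $\|m-\sum_im(S_i)m_i\|\le1/2$.

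Apply this to the rows of $W=\frac1t\sum_{j<t}Q^j$, where $t=\lceil2/\lambda\rceil$. The kernel $F(x,\cdot)=\sum_iW(x,S_i)m_i$ has rank at most $s$ and satisfies $\|W-F\|\le1/2$. Finally,
$$G=(I-W+F)^{-1}\big[(I-W)G+FG\big],\qquad\|(I-W)G\|\le t/2.$$
So $G$ is within $t\le(2s)^{O(s)}\tau$ of an operator of rank at most $s$. ∎

### B.2 Proof of Theorem 3.2

We build the schedule in stages. A stage starts from $0\le g_0\le V^\star$ and takes $O(\tau L)$ steps, at most one of them over-relaxed. It either reaches accuracy $\varepsilon$ or ends at some $g'$ with $g_0\le g'\le V^\star$ such that
$$\{V^\star-g'<2^l\le V^\star-g_0\}\ \text{ is a trap for an integer } |l|=O(L).\tag{4}$$
The iterates increase, so the sets (4) with the same $l$ are disjoint. There are therefore $O(sL)$ stages, and it remains to construct one.

**A potential.** Let $\delta_0=\varepsilon^2/(16H^3)$ and
$$g_{j+1}=\bar Tg_j,\qquad u_j=g_{j+1}-g_j,\qquad Z_j=V^\star-g_{j+1}+\delta_0,\qquad M_j=\sup_x\frac{u_j(x)^2}{Z_j(x)}.$$
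Suppose $j\ge1$, $u_j(x)>0$, and $a$ is greedy for $g_j$ at $x$. Then $g_{j+1}(x)=r_a(x)+Q_ag_j(x)$, so
$$u_j(x)\le Q_au_{j-1}(x),\qquad(V^\star-g_{j+1})(x)\ge Q_a(V^\star-g_j)(x).\tag{5}$$

Consider the killed chain that takes this action and lowers the index $j$ by one at each step. Send it to the cemetery whenever $u_j(x)=0$, and set $u=0$ and $Z=\delta_0$ there. By (5), $u$ is a submartingale and $Z$ is a supermartingale along this chain. Jensen's inequality then gives $M_j\le M_{j-1}$.

We have $M_0\le H^2/\delta_0$. By (1), $M_j\ge8\delta_0$ whenever $\|V^\star-g_j\|>\varepsilon$. So either accuracy $\varepsilon$ is reached in $O(\tau L)$ steps, or some $j=O(\tau L)$ satisfies
$$M:=M_j\ge8\delta_0,\qquad M_{j+\tau}>\tfrac{64}{65}M.$$

**A trap.** In the second case, choose $x$ such that $\bar u=u_{j+\tau}(x)$ and $\theta=\bar u^2/M$ satisfy $\theta\le Z_{j+\tau}(x)<\frac{65}{64}\theta$. Then $\delta_0/2\le\theta\le2H$ and $\bar u\ge2\delta_0$. Put $\omega=2\bar u/M$. For $j\le i\le j+\tau$, define
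$$Y_i=Z_i-\omega u_i+\theta=\Big(Z_i-\frac{u_i^2}M\Big)+\frac{(u_i-\bar u)^2}M.$$
Both terms on the right are nonnegative.

Along the chain started at $x$ with index $j+\tau$, $Y$ is a nonnegative supermartingale that starts below $\theta/64$. By the maximal inequality, it stays below $\theta/16$ for $\tau$ steps with probability at least $3/4$. At a state where $Y_i<\theta/16$, we have $u_i>3\bar u/4>\delta_0$. Such a state is not the cemetery, and there
$$V^\star-g_0\ge Z_i-\delta_0+u_i\ge Z_i\ge u_i^2/M>\theta/2.\tag{6}$$

**The long step.** Let $b=\theta+\delta_0$ and $f_i=g_{i+1}+(\omega u_i-b)_+$. Since $V^\star-(g_{i+1}+\omega u_i-b)=Y_i$, we have $0\le V^\star-f_i\le Y_i$.

We also have $\bar Tf_i\ge f_{i+1}$. Where $u_{i+1}=0$, this follows from $f_i\ge g_{i+1}$. Elsewhere, take $a$ greedy for $g_{i+1}$ and use (5):
$$Tf_i\ge g_{i+2}+Q_a(\omega u_i-b)_+\ge g_{i+2}+(\omega u_{i+1}-b)_+.$$

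The function $f_j$ is one step of (3) from $g_j$. End the stage at $g'=\bar T^\tau f_j$, which lies between $\max_if_i$ and $V^\star$. On the event above, every visited state has $V^\star-g'<\theta/16$.

Rounding $\omega$ down and $b$ up to $O(L)$ digits lowers $f_j$, and hence $g'$, by at most $\theta/16$. Together with (6), this gives (4) for a power of two in $[\theta/8,\theta/2]$. ∎

### B.3 Proof of Theorem 4.1

We describe a procedure whose decisions may use full knowledge of the MDP. Once the decisions are fixed, the operations it performs form the Bellman program.

Choose the following constants, in this order:

- $\nu$ is the largest power of two not exceeding $1/(64s)$, and $\Gamma=128/\nu$.
- $p=128s\Gamma^2$, and $K$ is the least power of two that is at least $512p$.
- $\Lambda=10p(2K)^p$ and $\rho=1/(768\Lambda\Gamma^2)$.
- $J=1024(2s+2)/(\nu\rho^2)$, and $n$ is the least power of two that is at least $32\tau J/\nu$.

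Then $p,K=O(s^3)$ and $n\le2^{O(s^4)}\tau$.

#### Step 1: Moves and waits

Call $(g,\sigma)$ *valid* if $\sigma$ is a power of two, $0\le g\le V^\star$, and $Tg\le g+\sigma/n$. In that case $\bar T^ng\le g+\sigma$. Define $\operatorname{Avg}f=\frac1n\sum_{j<n}\bar T^jf$. By convexity,
$$T\operatorname{Avg}f\le\operatorname{Avg}f+(\bar T^nf-f)/n.\tag{7}$$

If $\|\bar T^ng-g\|\le\sigma/2$, a *wait* replaces $(g,\sigma)$ by the valid pair $(\operatorname{Avg}g,\sigma/2)$. It raises $g$ by at most $\sigma/2$.

For a power of two $\theta\ge\sigma$, a *move of size $\theta$* is a function $g'$ with $g\le g'\le\min\{V^\star,g+\theta\}$ such that
$$\{V^\star-g'<i\theta/32\le V^\star-g\}\ \text{ is a trap for an integer }1\le i\le128\Gamma^2.\tag{8}$$
Making the move replaces $(g,\sigma)$ by $(\operatorname{Avg}g',2\theta)$. Since $\bar T^ng'\le g+2\theta$, this pair is valid by (7), and $g$ rises by at most $2\theta$. Note that (8) forces $\theta\le32H$.

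We use three observations.

**(M1)** Condition (8) holds if there is a trap on which $g'-g\ge\theta/16$, $V^\star-g\le4\Gamma^2\theta$, and $V^\star-g$ varies by at most $\theta/64$. To see this, round the infimum of $V^\star-g$ on the trap down to a multiple of $\theta/32$.

**(M2)** Any subsequence of moves with nondecreasing sizes has length at most $p$. Indeed, $g$ only increases, so the moves in it that share the same $i$ have disjoint sets (8).

**(M3)** Over a stretch that begins with a move and has only moves of size at most $\theta$, the function $g$ rises by at most $8p\theta$. Indeed, a move of size $\theta'$ and the waits that follow it contribute at most $4\theta'$, and each size occurs at most $p$ times.

#### Step 2: A move exists whenever a wait does not

A *feature of size $\theta_j$* is a function $F_j=(g_j^+-g_j^-)/\theta_j$, where $g_j^-$ and $g_j^+$ are the values of $g$ just before and just after an earlier move of size $\theta_j$. Thus $0\le F_j\le2$ and $Tg_j^\pm\le g_j^\pm+2\theta_j/n$.

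**Lemma B.1.** *Let $(g,\sigma)$ be valid, let $\hat g=\bar T^ng$, and suppose $\|\hat g-g\|>\sigma/2$. Suppose at most $s$ features are given, with $0\le\hat g-g_j^\pm\le\Lambda\theta_j$. Put $\varphi=(\hat g-g)/\sigma$. Then there are a power of two $\theta\ge\sigma$, a number $y\in\nu\mathbb Z\cap[0,1]$, a stationary policy $\pi$ and a set $S$ with the following properties.*

1. *From some state, $\pi$ keeps the killed chain in $S$ for $4\tau$ steps with probability at least $15/16$.*
2. *On $S$, we have $T^\pi\hat g\ge\hat g$ and $V^\star-g\le2\Gamma^2\theta$. The function $V^\star-g$ varies on $S$ by at most $\theta/128$, and each $F_j$ is within $\nu/2$ of its value at one point of $S$.*
3. *The function*
$$g'=\hat g+(\theta-\sigma)\min\{1,\tfrac2\nu(\varphi-y)_+\}$$
*is a move of size $\theta$, and $g'-g\ge\theta/4$ on $S$.*

*Proof.* Let $\pi$ be greedy for $\hat g$. Where $\varphi>0$, the value of $\hat g$ equals that of $T\bar T^jg$ for some $j<n$, so $\hat g\le T\hat g=T^\pi\hat g$. Consequently,
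$$Tf\le f+c\quad\Longrightarrow\quad\hat g-f\le Q^\pi(\hat g-f)+c\ \text{ on }\{\varphi>0\}.\tag{9}$$

Run the killed chain under $\pi$ and freeze it when $\varphi=0$. Set all differences $\hat g-f$ to zero at the cemetery. By (9), $Z=V^\star-\hat g+\sigma$ is a supermartingale along this chain. For $0\le i\le2s+1$, define
$$y_i=\tfrac12-i\nu\ge\tfrac14,\qquad m_i=\inf\{Z(x):\varphi(x)\ge y_i\}\in[\sigma,\infty).$$

*Calm states.* Fix $i\le2s$ and track the functions
$$\varphi,\qquad1-\min\{1,Z/(\Gamma m_i)\},\qquad(\hat g-g_j^\pm)/(\Lambda\theta_j).$$
There are at most $2s+2$ of them. Each tracked function $f$ has values in $[0,1]$, and $f(X_k)+k/n$ is a submartingale, by (9) and Jensen's inequality. Call a state *calm* if, from that state, all tracked functions stay within $\rho$ of their initial values for $4\tau$ steps with probability at least $15/16$.

For bounded stopping times $\alpha\le\beta$, optional stopping gives
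$$\mathbf E[f(X_\beta)^2-f(X_\alpha)^2]\ge\mathbf E[(f(X_\beta)-f(X_\alpha))^2]-2\,\mathbf E[\beta-\alpha]/n.$$
Take $J$ consecutive blocks of length $4\tau$. Split each block at the first time $f$ differs by more than $\rho$ from its value at the start of the block. Summing the inequality over the pieces shows that the expected number of blocks with such a time is at most $(1+8\tau J/n)/\rho^2\le2/\rho^2$. Hence the state $X$ at the start of a uniformly chosen block fails to be calm with probability at most $32(2s+2)/(\rho^2J)=\nu/32$.

Start the chain at a state with $\varphi\ge y_i$ and $Z\le2m_i$. Then $\mathbf E\varphi(X)\ge y_i-\nu/8$, so $\varphi(X)\ge y_i-\nu/4$ with probability at least $\nu/8$. By Markov's inequality, $Z(X)>\Gamma m_i/2$ with probability at most $\nu/32$. Therefore some calm state $x_i$ has $\varphi(x_i)\ge y_i-\nu/4$ and $Z(x_i)\le\Gamma m_i/2$.

Let $S_i$ be the set where all tracked functions are within $\rho$ of their values at $x_i$. On $S_i$,
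$$\varphi\ge y_{i+1}+\nu/2,\qquad m_{i+1}\le Z\le\Gamma m_i,\qquad|Z-Z(x_i)|\le\rho\Gamma m_i.$$
The chain is not frozen on $S_i$, so $S_i$ has property 1. In particular, it is a trap.

*Choice of level.* If $m_{i+1}<m_i/\Gamma$ for all $i\le2s$, then $S_0,S_2,\dots,S_{2s}$ are disjoint, which is impossible. So fix $i\le2s$ with $m_i\le\Gamma m_{i+1}$. Take $S=S_i$ and $y=y_{i+1}$, and let $\theta$ be the power of two with $\theta\le m_{i+1}<2\theta$. Then $\theta\ge\sigma$.

On $S$, the function $V^\star-g=Z-\sigma+\sigma\varphi$ is at most $2\Gamma^2\theta$, and it is within $3\Gamma^2\rho\theta\le\theta/256$ of its value at $x_i$. Each $F_j$ is within $2\Lambda\rho\le\nu/2$ of $F_j(x_i)$. This proves property 2.

Where $\varphi>y$, we have $V^\star-\hat g\ge m_{i+1}-\sigma\ge\theta-\sigma$. Thus $g'\le V^\star$ everywhere, and clearly $g\le g'\le g+\theta$. On $S$, we have $g'-g\ge\sigma/4+\theta-\sigma\ge\theta/4$. Property 3 now follows from (M1). ∎

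#### Step 3: The procedure

Let $F=(F_1,\dots,F_l)$ be a list of features, and let $z\in(\nu\mathbb Z\cap[0,2])^l$. Define
$$\psi=\min\Big\{1,\ \Big(2-\max_j|F_j-z_j|/\nu\Big)_+\Big\},$$
with $\psi=1$ if $l=0$. The *lift* of $g$ of size $\theta$ at $(F,z)$ is $\max\{g,\ w_{3\tau}-\theta/64\}$, where
$$w_0=g+\theta\psi/8,\qquad w_{k+1}=\max\{g,\min\{w_0,Tw_k\}\}.$$

The procedure keeps a valid pair and a stack of features. It starts with an empty stack, $g=\operatorname{Avg}0$, and a power of two $\sigma\in[H,2H)$. While $\sigma>\varepsilon/H$, it performs the first applicable step below.

1. **Reuse.** If, for some bottom segment $F$ of the stack (possibly empty) and some $z$, the lift of size $K\sigma$ is a move of that size, make it.
2. **Wait**, if $\|\bar T^ng-g\|\le\sigma/2$.
3. **Discover.** Make the move of Lemma B.1, applied with the features on the stack. If its size $\theta$ exceeds $K\sigma$, call it a *jump*. In that case pop all features of size at most $\theta$ and push the feature of this move.

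We check the hypothesis of Lemma B.1. A move that is not a jump has size at most $2K$ times that of the preceding move. While a feature of size $\theta_j$ remains on the stack, all later jumps are smaller than $\theta_j$. So each new record size since its creation exceeds the previous record by a factor of at most $2K$. By (M2), all sizes in this period are at most $(2K)^p\theta_j$. By (M3) and $\hat g\le g+\sigma$,
$$0\le\hat g-g_j^\pm\le(8p+2)(2K)^p\theta_j\le\Lambda\theta_j.$$
Step 5 shows inductively that the stack holds at most $s-1$ features.

#### Step 4: Every jump separates two traps

**Lemma B.2.** *For each jump there are traps $S$ and $B$ such that the new feature is at least $1/4$ on $S$ and less than $1/8$ on $B$. Every feature below it on the stack varies by at most $4\nu$ on $S\cup B$.*

*Proof.* Let the jump start from $(g,\sigma)$, with $\theta,\hat g,\pi,S$ as in Lemma B.1. Put $\sigma_*=\theta/K$, so that $\sigma<\sigma_*\le H$.

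Consider the last earlier iteration that began with a scale of at least $\sigma_*$. Only waits lower the scale, so it was a wait from a pair $(g_*,\sigma_*)$. The moves between it and the jump have size at most $\sigma_*/4$. By (M3),
$$g_*\le g\le\hat g\le g_*+(2p+2)\sigma_*\le g_*+\theta/128.\tag{10}$$

Let $F$ list the features that survive the jump. They have size greater than $\theta$, so they already formed a bottom segment of the stack at that wait. By property 2, there is a grid point $z$ with $\psi=1$ on $S$. Define
$$B=\{\psi>0,\ V^\star-g_*<\theta/8\}.$$
On $S\cup B$, each feature in $F$ is within $2\nu$ of its coordinate of $z$. The new feature is at least $1/4$ on $S$ by property 3. It is at most $(V^\star-g_*)/\theta<1/8$ on $B$.

It remains to show that $B$ is a trap. Suppose it is not. We show that the lift $g''$ of $g_*$ of size $\theta$ at $(F,z)$ was a move. This is a contradiction, because reuse takes priority over waiting.

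*The lift does not overshoot.* Since $w_k\le w_0$, the excess $o_k=(w_k-V^\star)_+$ is at most $\frac\theta8\mathbf 1_B$. Since $g_*\le V^\star=TV^\star$, it also satisfies $o_{k+1}\le Q_Bo_k$. By (2), $o_{3\tau}\le\theta/64$. Hence $g_*\le g''\le\min\{V^\star,g_*+\theta\}$.

*The lift gains on a trap.* Let $f=\hat g-\theta/128$ and $v_k=w_k-f$. Then $v_k\ge0$ by (10). On $S$ we have $T^\pi f\ge f$, and therefore
$$v_0\ge\theta/8,\qquad v_{k+1}\ge\min\{\theta/8,\ Q^\pi v_k\}.$$
By induction, $v_k(x)$ is at least $\theta/8$ times the probability that $\pi$ keeps the killed chain in $S$ for $k$ steps from $x$.

Let $S'\subseteq S$ be the set where this probability, for $k=3\tau$, is at least $3/4$. Start from the state of property 1. If the chain leaves $S'$ by time $\tau$, it leaves $S$ by time $4\tau$ with conditional probability at least $1/4$. So it leaves $S'$ by time $\tau$ with probability at most $1/4$, and $S'$ is a trap. On $S'$,
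$$g''-g_*\ge\frac{3\theta}{32}-\frac\theta{128}-\frac\theta{64}>\frac\theta{16}.$$
By (10) and property 2, $V^\star-g_*$ is at most $4\Gamma^2\theta$ on $S'$ and varies there by at most $\theta/64$. So $g''$ is a move by (M1). ∎

#### Step 5: There are few jumps

Suppose the stack is $F_1,\dots,F_l$ just after a push, with $l\le s$ by induction. Let $(S_k,B_k)$ be the traps that Lemma B.2 gives for $F_k$, and let $W_k=S_k\cup B_k$. Note that $S_k$ and $B_k$ are disjoint.

We build a graph whose vertices are pairwise disjoint traps. For $k=l,l-1,\dots,1$, add each of $S_k$ and $B_k$ as a vertex if it is disjoint from all existing vertices. Then draw edge $k$ from a vertex that meets $S_k$ to a vertex that meets $B_k$.

Suppose edge $k$ creates a loop or a cycle. Then both endpoints lie in one component that existed before step $k$. Each vertex of this component is contained in $W_j$ for some incident edge $j>k$, and each edge's set $W_j$ meets both its endpoints. So the sets $W_j$ of the component are connected under intersection, and their union meets both $S_k$ and $B_k$. The feature $F_k$ varies by at most $4\nu$ on each of these sets, hence by at most $4\nu s\le1/16$ on their union. This contradicts its gap of $1/8$ between $S_k$ and $B_k$.

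The graph is therefore a forest with $l$ edges, and it has at least $l+1$ vertices. These are disjoint traps, so $l\le s-1$.

Now make each jump a child of the jump directly below it on the stack, or of a common root if there is none. Each child pops its preceding sibling, so siblings have nondecreasing sizes. By (M2), each node has at most $p$ children. The depth is at most $s-1$, so there are at most $p^s$ jumps.

#### Step 6: Length of the program

Move sizes lie in $(\varepsilon/H,32H]$, so (M2) allows $O(pL)$ moves. Each wait lowers $\log_2\sigma$ by one. A jump raises it by $O(L)$, and any other move raises it by at most $\log_2(2K)$. So the procedure stops after $O((p\log K+p^s)L)$ iterations, and the total variation of $\log_2\sigma$ obeys the same bound. At termination, (1) gives $V^\star-g\le\varepsilon$.

Keep $g$, the constant $\sigma$ and the products $\sigma F_j$ in registers. From these, $\sigma\psi$ and $\sigma\min\{1,\frac2\nu(\varphi-y)_+\}$ are computed using $\hat g$ and dyadic constants that depend only on $s$. An iteration then costs $O(n)$ instructions, plus $O(s)$ for each unit change in $\log_2\sigma$. Initialization costs $O(n+L)$. The total length is at most $2^{O(s^4)}\tau L$, with $O(s)$ registers. ∎

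### B.4 Proofs of Lemma 5.1 and Theorem 5.2

**Lemma 5.1.** Say that $f$ has *price* $c\ge1$ if $\|f\|\le c$ and, for every $x$ and $\xi>0$, the value $f(x)$ can be estimated with root-mean-square (RMS) error $\xi$ using at most $(c/\xi)^4$ queries. The constants $0$ and $1$ have price $1$. A pointwise instruction on functions of price $c$ gives price $3c$, by estimating each argument with error $\xi/2$.

We show that $Tf$ has price $18Ac$. We may assume $\xi\le2c$, since otherwise the estimate $0$ suffices. Let $\zeta=\xi/(2\sqrt A)$ and $\xi_j=c2^{-j}$, and let $k$ be the least integer with $\xi_k\le\zeta/2$. Let $\hat f_j$ be an estimator of $f$ with error $\xi_j$ and cost at most $16^j$, where $\hat f_0=0$.

For $j=1,\dots,k$, average $6\cdot8^{k-j}$ independent copies of $\hat f_j(X')-\hat f_{j-1}(X')$, with $X'\sim\mathcal P_a(\cdot\mid x)$. The sum of these independent averages estimates $\mathcal P_af(x)$. Its bias is at most $\xi_k$, and its variance is at most
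$$\sum_{j=1}^k\frac{(3\xi_j)^2}{6\cdot8^{k-j}}\le3\xi_k^2.$$
So its RMS error is at most $\zeta$. Its cost is at most $\sum_j6\cdot8^{k-j}\cdot2\cdot16^j\le24\cdot16^k$.

Another $16^k$ queries estimate $r_a(x)$ with error at most $\zeta$. Doing this for all actions gives Euclidean RMS error at most $\xi$, and hence error at most $\xi$ for the maximum. Since $2^k\le4c/\zeta$, the total cost is at most
$$25A\,(8c\sqrt A/\xi)^4\le(18Ac/\xi)^4.$$
By induction, the output of the program has price $(18A)^N$. One more application of this construction proves the lemma. ∎

**Theorem 5.2.** Replacing $\varepsilon$ by $\xi=\varepsilon/(16H)$ changes $L$ by a constant factor. Some enumerated program has an output $f$ with $\|f-V^\star\|\le\xi$. For this program, the estimates used by $\pi_f$ differ from $(r_a+Q_aV^\star)_a$ by at most $2\xi$ in expected maximum norm. Hence $T^{\pi_f}V^\star\ge V^\star-4\xi$, and so $V^{\pi_f}\ge V^\star-\varepsilon/4$.

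No policy has value above $V^\star$. If all rollout estimates are accurate, the largest is therefore within $\varepsilon/2$ of $V^\star(x_0)$, and its policy loses at most $3\varepsilon/4$.

There are at most $M=(N+1)(6d^3)^N$ programs. By Hoeffding's inequality, each needs $O(H^2\varepsilon^{-2}\log(2M/\delta))$ rollouts of length $O(HL)$. By Lemma 5.1, the total number of queries is at most
$$(Ad)^{O(N)}\,(2H/\varepsilon)^{O(1)}\log(2/\delta).$$
Substituting $(N,d)=(O(s\tau L^2),O(1))$ or $(2^{O(s^4)}\tau L,O(s))$ gives the two values of $\kappa$. ∎

### B.5 Proof of Theorem 6.1

**The instances.** Let $k=\lfloor\log_4(H/(2sh))\rfloor\ge1$ and $D=kh$. The states form classes of $M$ states each: a goal class, a sink class, and classes $(i,j)$ for $1\le i\le s-2$ and $0\le j<D$. The initial state is in class $(1,0)$. Every transition picks a class and then a uniform state in it. The goal and the sink are closed.

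Each state of class $(i,j)$ has one correct action, and all other actions lead to the sink. With probability $1/h$, the correct action leads to $(i,0)$. Otherwise it leads to the next class in lexicographic order, the last class being followed by the goal. The reward is either identically zero or the indicator of the goal.

The part of $\mathcal P^\pi$ that leads into the goal, the sink and the classes $(i,0)$ has rank at most $s$. The remainder has norm at most $1-1/h$. So $H_s\le h$ by Fact 1.

Under the correct actions, passing from $(i,0)$ to $(i+1,0)$ requires $D$ consecutive advances. This takes expected time at most $h(1-1/h)^{-D}\le h4^k$. The goal is thus reached at a time $t$ with $\mathbf Et\le H/2$. With the nonzero reward, $V^\star(x_0)\ge H\,\mathbf E\gamma^t\ge H/2>2$.

The two reward functions give identical answers until a goal state is queried. So, under the zero reward, a correct planner queries a goal state with probability at least $1/3$.

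**Hiding the goal.** Permute the names of all states uniformly at random, and choose the correct actions independently and uniformly. Suppose the planner makes at most $q$ queries. Modify the simulator so that it returns a uniform *unseen* state of the chosen class. This changes the law of the interaction by at most $q(q+1)/M$ in total variation.

With this simulator and the zero reward, the planner sees only fresh uniform names. Its tree of queries is therefore independent of the correct actions. A node of this tree is a goal state only if the first $(s-2)D$ actions on its path were correct, which has probability $A^{-(s-2)D}$. A union bound and $M\to\infty$ give $q\ge\frac13A^{(s-2)kh}$. Since $k=\Omega(\log(H/(sh)))$, the theorem follows. ∎

### B.6 Proof of Theorem 6.2

**(a)** By Proposition 3.1(a), there are $s$ and $\tau$ such that every kernel in $\mathcal K$ is $(s,\tau)$-deflatable for every $\gamma$. Let $\eta=1/(8\tau)$, and let $Q'_S$ be the operator of an MDP in $\mathcal K_\eta$ close to $\mathcal P\in\mathcal K$. For $0\le f\le1$, we have $Q'_Sf\le Q_Sf+\eta$. If $S$ is not a $\tau$-trap for $\mathcal P$, then (2) gives
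$$(Q'_S)^{2\tau}\mathbf 1_S\le\tfrac14+2\tau\eta=\tfrac12.$$
So every MDP in $\mathcal K_\eta$ is $(s,2\tau)$-deflatable, and Theorem 5.2 applies.

**(b)** Let $D=\lfloor\eta H/8\rfloor$, $t=\lceil H\rceil$ and $\tau=4t^2$. By Proposition 3.1(b), some $\mathcal P\in\mathcal K$ has $2^{D+1}-1$ disjoint $\tau$-traps at some discount factor. They remain traps when killing is removed.

The maximal probability of staying in a set is submultiplicative in time. So each of these traps $S_v$ contains a state $x_v$ from which some policy stays in $S_v$ for $t$ steps with probability at least $2^{-1/(4t)}\ge1-1/(4t)$.

Index the traps by the nodes of a complete binary tree of depth $D$, and start at the root's state. Use actions $(a,b)$ with $b\in\{0,1\}$. In the trap of an inner node $v$, the action $(a,b)$ follows $\mathcal P_a$ with probability $1-\eta$. With probability $\eta$ it goes to $x_{v'}$, where $v'$ is child $b$ of $v$. Everywhere else it follows $\mathcal P_a$. The reward is either identically zero or the indicator of the trap of one leaf. All these MDPs belong to $\mathcal K_\eta$.

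With the nonzero reward, use the staying policy in each trap and choose $b$ toward the rewarded leaf. At most $D+1\le t$ staying policies are used, so one of them fails by time $t$ with probability at most $1/4$. The waiting time for $D$ successes of probability $\eta$ has mean at most $H/8$, so it exceeds $H/2$ with probability at most $1/4$. With probability at least $1/2$, reward $1$ is therefore collected at every time in $[H/2,t]$. Since $\gamma^t\ge1/8$, we obtain $V^\star(x_0)\ge H/32>2$.

A correct planner must distinguish each of these instances from the zero reward. Under the zero reward, it therefore queries the trap of each leaf with probability at least $1/3$. There are $2^D$ leaves and their traps are disjoint, so it makes at least $2^D/3$ queries. ∎
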